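# How Close Can Differentially Private Selection Get to the Pareto Front?

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private multi-objective selection aims to output one of $n$ candidates that lies near the Pareto front of $m$ objectives. We ask how near is possible. Among the existing mechanisms, weighted aggregation has worst-case error of order $m\log n/\epsilon$, and selection by Pareto score has unbounded error. We present three new mechanisms and three lower bounds.

Suppose first that the output must be almost as good, in every objective, as some Pareto optimal candidate. For failure probability $\beta\le n^{-2}$, the optimal error is $\Theta(\min\{m,\log^2 n\}\log(1/\beta)/\epsilon)$, so objectives beyond the first $\log^2n$ cost only a constant factor. For constant failure probability we determine the optimal error up to a factor $\log\log n$.

Suppose instead that the output must be close to a Pareto optimal candidate in $\ell_\infty$ distance. For constant failure probability and $m\le n^{0.99}$, the optimal error is $\Theta((\log n+m\log\log n)/\epsilon)$.

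## 1 Introduction

Many analyses of sensitive data end with a choice, such as which classifier to deploy or which node of a network to target. Differential privacy [5] limits what that choice reveals about any individual. With a single objective of sensitivity one, the cost is well understood. The exponential mechanism [12] chooses among $n$ candidates with error $O(\log n/\epsilon)$, and no private mechanism does better in the worst case.

Often there are many objectives. A diagnostic model, for example, may be scored separately on every patient group. Farias, Brito, Flynn, Machado and Srivastava [6] introduced *multi-objective private selection* for such tasks and proposed two mechanisms. PrivAgg selects by a weighted sum of the objectives. PrivPareto selects by the number of dominating candidates, with the aim of landing near the Pareto front. They analyze sensitivity and evaluate accuracy experimentally.

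We study the question behind that aim: *how near the Pareto front can any private mechanism land, and how does the answer depend on the number of objectives?* The difficulty is that one record can remove a candidate from the front and leave no Pareto optimal candidate nearby. The error therefore has unbounded sensitivity and cannot itself serve as a score.

We measure error in two ways. The *regret* of a candidate is how much worse it is than some Pareto optimal candidate. Its *distance* is how different it is from one. We know of no earlier work on the optimal rate for either. Our contributions are as follows:

- We propose **PrivStable**, whose regret is $O(\log^2n\log(n/\beta)/\epsilon)$ for any number of objectives.
- We propose **PrivSoft**, which smooths the Pareto score of [6]. Its regret is $O(\log^2n/\epsilon)$ for constant failure probability.
- We propose **PrivLift**, whose distance is $O((\log n+m\log\log n)/\epsilon)$ for constant failure probability. Up to $\log n/\log\log n$ objectives thus cost only a constant factor more than one.
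- We prove lower bounds for all private mechanisms. They show that both the saturation at $\log^2n$ objectives and the term $m\log\log n$ are inherent.

Section 2 gives definitions and the main theorem, and Section 3 discusses related work. Sections 4–6 present the mechanisms, Section 7 presents the lower bounds, and Section 8 concludes. The longer proofs are in the appendix.

## 2 Differential Privacy

### 2.1 Basic Definitions

Two databases are *neighbors* if they differ in one record.

**Definition 2.1** (Differential privacy [5]). A mechanism $\mathcal M$ is $\epsilon$-differentially private ($\epsilon$-DP) if $\Pr[\mathcal M(x)\in O]\le e^\epsilon\Pr[\mathcal M(x')\in O]$ for all neighbors $x,x'$ and all events $O$.

For databases that differ in $g$ records, the factor becomes $e^{\epsilon g}$. Privacy budgets add under sequential composition. The *sensitivity* of a function is its largest change between neighbors.

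Throughout, $\mathcal R$ is a set of $n\ge2$ candidates, and $u(x,r)=(u_1(x,r),\dots,u_m(x,r))$ is the utility vector of $r$. Each objective is measured in units of its own global sensitivity, so every $u_i(\cdot,r)$ has sensitivity at most 1. We write $\bar u=\frac1m\sum_iu_i$, and we omit $x$ when it is fixed. Inequalities between vectors are coordinatewise.

### 2.2 Error Measures

The *Pareto front* $F(x)$ consists of the candidates $p$ for which no $r$ has $u(r)\ge u(p)$ and $u(r)\ne u(p)$. For vectors $a,b$, the *loss* in replacing $a$ by $b$ is
$$\ell(a,b)=\max\{0,\ \max_i(a_i-b_i)\}.$$
For candidates we write $\ell(q,r)=\ell(u(q),u(r))$. This quantity has sensitivity at most 2 and satisfies $\ell(q,r)\le\ell(q,p)+\ell(p,r)$. Every $q$ has some $p\in F$ with $\ell(q,p)=0$.

**Definition 2.2** (Regret and distance).
$$\operatorname{reg}(r)=\min_{p\in F}\ell(p,r),\qquad \operatorname{dist}(r)=\min_{p\in F}\|u(p)-u(r)\|_\infty .$$

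We have $\operatorname{reg}\le\operatorname{dist}$, and both vanish exactly on the front.

**Example 2.3.** Let $u(a)=(10,0)$, $u(b)=(10,100)$ and $u(c)=(11,-100)$. Then $F=\{b,c\}$, $\operatorname{reg}(a)=1$ and $\operatorname{dist}(a)=100$. If one record lowers $u_1(c)$ by 1, then $F=\{b\}$ and $\operatorname{reg}(a)$ jumps to 100, even though $a$ now maximizes $u_1$.

Let $\alpha_{\rm reg}(n,m,\epsilon,\beta)$ be the infimum of the $\alpha$ with the following property: for every choice of utility functions, some $\epsilon$-DP mechanism satisfies $\Pr[\operatorname{reg}(\mathcal M(x))>\alpha]\le\beta$ on every $x$. Define $\alpha_{\rm dist}$ likewise. Both are nondecreasing in $n$ and $m$, since candidates and objectives can be duplicated.

**Theorem 2.4** (Main result). *Let $n$ exceed a sufficiently large absolute constant, let $m\ge1$, and let $0<\epsilon\le1$.*

*(a) For $0<\beta\le n^{-2}$,*
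$$\alpha_{\rm reg}=\Theta\Big(\min\{m,\log^2n\}\,\frac{\log(1/\beta)}{\epsilon}\Big).$$

*(b) For $\beta=1/3$,*
$$\Omega\Big(\log n+\min\Big\{m,\frac{\log^2n}{\log\log n}\Big\}\Big)\le\epsilon\,\alpha_{\rm reg}\le O\big(\log n+\min\{m\log\log n,\ \log^2n\}\big).$$

*(c) For $\beta=1/3$ and $m\le n^{0.99}$,*
$$\alpha_{\rm dist}=\Theta\Big(\frac{\log n+m\log\log n}{\epsilon}\Big).$$

The upper bounds are Proposition 3.1(i) and Theorems 4.3, 5.2 and 6.2. The lower bounds are in Section 7.

## 3 Related Work

### 3.1 Exponential Mechanism

Sampling in proportion to weights whose logarithms have sensitivity $\eta$ is $2\eta$-DP [12]. For a score $f$ of sensitivity $\Delta$, the exponential mechanism uses the weights $\exp(\epsilon f(r)/(2\Delta))$.

Its shortfall $\max f-f(r)$ is at most $(2\Delta/\epsilon)\ln(1/\Pr[r])$. Hence the shortfall is at most $(2\Delta/\epsilon)\ln(n/\beta)$ with probability $1-\beta$. Since entropy is at most $\ln n$, the expected shortfall is at most $(2\Delta/\epsilon)\ln n$.

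### 3.2 PrivAgg and PrivPareto

PrivAgg [6] uses the score $\sum_iw_iu_i$ with sensitivity bound $\|w\|_1$. PrivPareto uses the Pareto score $PS(r)$, which is minus the number of candidates that weakly dominate $r$. We take their global versions with the exponential mechanism. Their local versions use local dampening, as defined in [6].

**Proposition 3.1.** *Supply these mechanisms with the sensitivity bound 1, global and local, for every objective.*

*(i) PrivAgg with equal positive weights has distance at most $2m\ln(n/\beta)/\epsilon$ with probability $1-\beta$.*

*(ii) Let $m\ge2$, $w\ne0$ and $\alpha>0$. There is an instance in which all candidates but one have regret $\alpha$. PrivAgg selects the exception with probability at most $e^{\epsilon\alpha/(2m)}/(n-1)$, and PrivPareto does so with probability at most $e^{\epsilon/2}/(n-1)$.*

*Proof.* (i) If $p\in F$ and $u(p)\ge u(r)$, then $\|u(p)-u(r)\|_\infty\le m(\bar u(p)-\bar u(r))$. Apply Section 3.1 to $\bar u$.

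(ii) Choose $i$ with $|w_i|\le\|w\|_1/m$. Give one candidate $p$ the vector $\alpha e_i$, and give all others the vector $0$. The normalized weighted sums differ by at most $\alpha/m$. This covers both versions of PrivAgg, because dampening by a constant is normalization.

In global PrivPareto the normalized scores differ by at most 1. For the local version, every dominator of a candidate $r\ne p$ ties with $r$ in some coordinate. Definition 4.5 of [6] then gives $\delta^{PS}(x,0,r)\ge|PS(r)|$. So the dampened score of $r$ is at least $-1$, while that of $p$ is at most 0. ∎

Taking $\alpha=m\ln n/\epsilon$ shows that PrivAgg has regret $\Omega(m\log n/\epsilon)$ for every choice of weights. The regret of PrivPareto is unbounded.

### 3.3 Other Work

Regret and distance are $\ell_\infty$ versions of the modified and ordinary generational distances [10]. Legrand and Touati [11] also measure inefficiency by $\ell_\infty$ distance to the front, on a logarithmic scale. The Pareto gap used for bandits [2, 3] is weaker than both measures: it vanishes on every maximizer of $u_1$, so single-objective selection already controls it. Hou et al. [9] study a different private multi-objective task, maximizing the minimum of several submodular functions.

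We borrow several ideas.

- Scoring an output by the perturbation needed to change its status comes from propose-test-release [4] and inverse sensitivity [1]. It was recently applied to voting in [8].
- Stoeckl [13] studies the streaming problem of finding a missing item. The halving argument in Lemma 4.2 adapts his deterministic space lower bound. The staged elimination in Section 7 is modeled on his deterministic algorithm.
- PrivLift is motivated by weighted hypervolume indicators [14].
- The privacy steps of our lower bounds are packing-type arguments [7].

## 4 PrivStable Mechanism

A candidate $r$ has regret at least $\alpha$ exactly when every candidate can be replaced, at no loss, by one that beats $r$ by $\alpha$ in some objective. Our first score measures how far this is from being true.

**Definition 4.1** (PrivStable). Let $k=\lceil\log_2n\rceil$ and $\alpha=4k(k+1)\ln(n/\beta)/\epsilon$. The *stability score* is
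$$ST(r)=\max_{q\in\mathcal R}\ \min_{q'\in\mathcal R}\ \max\{\ell(q,q'),\ \alpha-\ell(q',r)\}.$$
PrivStable outputs $r$ with probability proportional to $\exp(\epsilon\,ST(r)/4)$.

The scores can be computed in time $O(n^2m+n^3)$. The key fact is that some candidate has a large score, whatever the dimension.

**Lemma 4.2.** *On every database, $\max_rST(r)\ge\alpha/(k(k+1))$.*

*Proof.* Let $t=\max_rST(r)\ge0$, and suppose that $\alpha>k(k+1)t$. By the definition of $ST$,
$$\text{for all }q,r\text{ there is }q'\text{ with }\ell(q,q')\le t\text{ and }\ell(q',r)\ge\alpha-t.\tag{1}$$
Put $U_j(q)=\{r:\ell(q,r)\le jkt\}$. This set contains $q$. We claim that for every $q$ and every $1\le j\le k+1$, some $q^*$ satisfies $|U_{j-1}(q^*)|\le|U_j(q)|/2$.

Draw $r_1,\dots,r_k$ independently and uniformly from $U_j(q)$. A set containing more than half of $U_j(q)$ misses the sample with probability less than $2^{-k}\le1/n$. By a union bound over $q'$, we can fix a sample that meets every set $U_{j-1}(q')$ containing more than half of $U_j(q)$.

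Let $q_0=q$. Obtain $q_i$ by applying (1) to the pair $(q_{i-1},r_i)$, and set $q^*=q_k$. Since $\ell(q,q^*)\le kt$, we have $U_{j-1}(q^*)\subseteq U_j(q)$. Moreover, for each $i$,
$$\ell(q^*,r_i)\ge\ell(q_i,r_i)-\ell(q_i,q^*)\ge\alpha-kt>k^2t\ge(j-1)kt.$$
So $U_{j-1}(q^*)$ misses the sample, which proves the claim.

Applying the claim $k+1$ times gives a nonempty set of size at most $n/2^{k+1}<1$, a contradiction. ∎

**Theorem 4.3.** *PrivStable is $\epsilon$-DP. With probability at least $1-\beta$, its regret is less than $4k(k+1)\ln(n/\beta)/\epsilon$.*

*Proof.* The score is built by maxima and minima from functions of sensitivity 2, so it has sensitivity 2. This gives privacy.

Suppose that $\operatorname{reg}(r)\ge\alpha$. For each $q$, choose $q'\in F$ with $\ell(q,q')=0$. Then $\ell(q',r)\ge\alpha$, and hence $ST(r)=0$. By Lemma 4.2, all such candidates together have probability at most $n\exp(-\epsilon\alpha/(4k(k+1)))=\beta$. ∎

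## 5 PrivSoft Mechanism

For constant $\beta$ we can save a factor $\log n$ by making two changes to PrivPareto. We count dominators softly, and we output a soft dominator of the selected candidate.

**Definition 5.1** (PrivSoft). Let $\lambda=\beta\epsilon/(16\ln n)$, and define the *soft Pareto count*
$$Z(q)=\sum_{r\in\mathcal R}e^{-\lambda\ell(q,r)}\in[1,n].$$

1. Select $q$ by the exponential mechanism with score $-\ln Z(q)$, sensitivity $2\lambda$ and budget $\epsilon/2$.
2. Output $r$ with probability $e^{-\lambda\ell(q,r)}/Z(q)$.

As $\lambda\to\infty$, $Z(q)$ tends to the number of weak dominators of $q$. The mechanism runs in time $O(n^2m)$.

**Theorem 5.2.** *PrivSoft is $\epsilon$-DP. With probability at least $1-\beta$, its regret is at most $16\ln n\,\ln(2n/\beta)/(\beta\epsilon)$.*

*Proof.* Between neighbors, each term of $Z(q)$ changes by a factor of at most $e^{2\lambda}$. So step 1 is $\epsilon/2$-DP. Step 2 is $4\lambda$-DP, and $4\lambda\le\epsilon/2$.

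Let $\alpha=\ln(2n/\beta)/\lambda$ and $Z_*=\min_qZ(q)$. Given $q$, fix $p\in F$ with $\ell(q,p)=0$. Then $\ell(q,r)\le\ell(p,r)$ for every $r$, so
$$\Pr[\operatorname{reg}(r)\le\alpha\mid q]\ \ge\sum_{r:\,\ell(p,r)\le\alpha}\frac{e^{-\lambda\ell(p,r)}}{Z(q)}\ \ge\ \frac{Z(p)-ne^{-\lambda\alpha}}{Z(q)}\ \ge\ \frac{Z_*}{Z(q)}-\frac\beta2 .$$
By the expectation bound of Section 3.1,
$$\mathbb E\Big[1-\frac{Z_*}{Z(q)}\Big]\le\mathbb E\ln\frac{Z(q)}{Z_*}\le\frac{8\lambda\ln n}{\epsilon}=\frac\beta2 .$$
Averaging the first inequality over $q$ finishes the proof. ∎

## 6 PrivLift Mechanism

We now turn to distance. The mechanism first selects a target point near the front, and then selects a candidate near the target. A target is obtained by lifting the utility vector of a candidate along a grid.

**Definition 6.1** (PrivLift). Let $\gamma=\epsilon/20$ and $\tau=m\ln5/\gamma$. For $q\in\mathcal R$ and $z\in\mathbb Z_{\ge0}^m$, put $y(q,z)=u(q)+\tau z$ and $|z|=\sum_iz_i$. The *overshoot* of a vector $y$ is $h(y)=\min_r\ell(y,u(r))$.

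1. Select $(q,z)$ with probability proportional to
$$2^{|z|}\exp\big(\gamma\bar u(q)-2\gamma\,h(y(q,z))\big).$$
2. Output $r$ by the exponential mechanism with score $-\|u(r)-y(q,z)\|_\infty$, sensitivity 2 and budget $\epsilon/2$.

**Theorem 6.2.** *PrivLift is well defined and $\epsilon$-DP. For every $\beta\le1/3$, with probability at least $1-\beta$ its distance is*
$$O\Big(\frac1\epsilon\Big(\log\frac n\beta+m\log\frac{\log n}{\beta}\Big)\Big).$$

The proof is in Appendix A.1. Its idea is that $\mathbb E|z|=O(\log n)$, independently of $m$. A target that could be lifted $A$ more steps in some coordinate is $2^A$ times less likely than the lifted target. Each lifted target arises in this way at most $|z|$ times, so $A=O(\log\log n)$ suffices.

## 7 Lower Bounds

This section and its proofs assume that $n$ is sufficiently large and $\epsilon\le1$. Every hard utility function below is a counting query plus a public constant.

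We first recall the single-objective bound: for $\beta\le1/3$,
$$\alpha_{\rm dist}\ge\alpha_{\rm reg}=\Omega(\log(n/\beta)/\epsilon).\tag{2}$$
To see it, let the utility count the votes of $g$ voters. Suppose a mechanism finds the winner of every unanimous vote with probability $1-\beta$. Then $\beta\ge(n-1)e^{-\epsilon g}(1-\beta)$, which is false for $g=\lfloor\ln(n/\beta)/(2\epsilon)\rfloor$.

### 7.1 Clock Vectors

Our constructions need finite sets of vectors in which one can always gain a lot in some objective while losing at most 1 in the others. We obtain them by refreshing blocks of objectives in rotation.

**Definition 7.1** (Clock vector). Fix a number of blocks $L\ge2$, a period $K\ge1$ and a width $B$. Let $j\in\mathbb Z_L$, $s\in\{0,\dots,K-1\}$ and $c_0,\dots,c_{L-1}\in\{0,1\}^B$. Their *clock vector* $v\in\mathbb R^{LB}$ has $L$ blocks indexed by $\mathbb Z_L$, and block $j+i$ equals
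$$((i+1)K-s)\,c_i\qquad(0\le i<L).$$
We call block $j+L-1$ the *newest*. There are two kinds of move:

- A *tick* requires $s<K-1$. It keeps $j$, increases $s$ by 1, and has $c_i'\ge c_i$ for all $i$.
- A *turn* requires $s=K-1$. It increases $j$ by 1, resets $s$ to 0, and has $c'_i\ge c_{i+1}$ for $i<L-1$. The vector $c'_{L-1}$ is arbitrary.

**Lemma 7.2.** *If a move takes $v$ to $v'$, then $\ell(v,v')\le1$.*

*Proof.* A tick lowers each multiplier by 1. In a turn, block $j+i+1$ with $i<L-1$ changes from $((i+1)K+1)c_{i+1}$ to $(i+1)Kc'_i$. The remaining block $j$ has entries at most 1 before the turn and nonnegative entries after it. ∎

### 7.2 The Three Bounds

**Theorem 7.3.** *For $\beta\le n^{-2}$, $\alpha_{\rm reg}=\Omega(\min\{m,\log^2n\}\log(1/\beta)/\epsilon)$.*

Here the candidates are small forests in an expander. From any candidate, one move leads to a candidate that beats any prescribed $r$ by a wide margin in some objective.

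**Theorem 7.4.** *For $\beta=1/3$, $\alpha_{\rm reg}=\Omega(\min\{m,\log^2n/\log\log n\}/\epsilon)$.*

Here a candidate with small regret yields a short list of guesses about the records, one of which is correct.

**Theorem 7.5.** *For $\beta=1/3$ and $m\le n^{0.99}$, $\alpha_{\rm dist}=\Omega(m\log\log n/\epsilon)$.*

Here a candidate near the front reveals a secret that has about $\sqrt{\log n}$ possible values.

The proofs are in Appendices A.2–A.4. Together with (2), they complete the proof of Theorem 2.4.

## 8 Conclusion

We determined how close private selection can get to the Pareto front. The optimal high-confidence regret grows linearly with the number of objectives up to $\log^2n$ of them, and then stops growing. The optimal distance keeps growing, at the rate $\log\log n/\epsilon$ per objective. Both improve on weighted aggregation by unbounded factors.

Some questions remain. Theorem 2.4(b) leaves a gap of a factor $\log\log n$, and we prove the lower bound in (c) only for $m\le n^{0.99}$. We have not analyzed the running time of PrivLift, optimized constants, or run experiments.

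## A Proofs

### A.1 Proof of Theorem 6.2

**A moment bound.** Fix the database. Subtracting a common constant from all utilities does not change the sampling distributions, so assume that $\max_r\bar u(r)=0$. We have
$$e^{-2\gamma h}=\int_0^\infty2\gamma e^{-2\gamma t}\,\mathbb 1[h\le t]\,dt .$$
Hence $(q,z)$ is the marginal of a triple $(q,z,t)$, $t\ge0$, with unnormalized density
$$W(q,z,t)=2^{|z|}\,e^{\gamma\bar u(q)}\,2\gamma e^{-2\gamma t}\,\mathbb 1[h(y(q,z))\le t].$$
The total mass is at least 1, as one sees by taking $z=0$ and $\bar u(q)=0$.

The indicator equals 1 exactly when, for some candidate $p$,
$$z\le a:=(u(p)-u(q)+t\mathbf 1)/\tau .$$
Fix $p,q,t$. If $a$ has a negative entry, there is no such $z$. Otherwise, the inequality $\sum_{j=0}^b4^j\le5^b$ for integers $b\ge0$ gives
$$\sum_{0\le z\le a}4^{|z|}\le5^{\sum_ia_i}=e^{\gamma(\bar u(p)-\bar u(q)+t)}\le e^{\gamma(t-\bar u(q))}.$$
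Summing over the $n^2$ pairs $(p,q)$,
$$\sum_{q,z}\int_0^\infty2^{|z|}e^{\gamma t/2}\,W(q,z,t)\,dt\ \le\ n^2\int_0^\infty2\gamma e^{-\gamma t/2}dt\ =\ 4n^2 .$$
So the total mass is finite, and $\mathbb E[2^{|z|}e^{\gamma t/2}]\le4n^2$. The inequalities of Jensen and Markov give
$$\mathbb E|z|\le\log_2(4n^2),\qquad\Pr\Big[t>\frac2\gamma\ln\frac{12n^2}\beta\Big]\le\frac\beta3.\tag{3}$$

**Privacy.** For fixed $(q,z)$, the function $\bar u(q)$ has sensitivity 1 and $h(y(q,z))$ has sensitivity 2. The log-weights of step 1 therefore have sensitivity $5\gamma$, and that step is $10\gamma=\epsilon/2$-DP. Given $(q,z)$, the score $-\|u(r)-u(q)-\tau z\|_\infty$ has sensitivity 2. So step 2 is also $\epsilon/2$-DP.

**The target is near the front.** Write $y=y(q,z)$, and let $A=\lceil\log_2(3\log_2(4n^2)/\beta)\rceil$. Let $E_i$ be the event $h(y+A\tau e_i)\le t$.

On $E_i$, the injection $(q,z,t)\mapsto(q,z+Ae_i,t)$ multiplies $W$ by $2^A$, and its image lies in $\{z_i\ge1\}$. Thus $\Pr[E_i]\le2^{-A}\,\mathbb Ez_i$. By (3),
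$$\Pr\Big[\bigcup_iE_i\Big]\le2^{-A}\,\mathbb E|z|\le\beta/3 .$$

Since $h(y)\le t$, some $p\in F$ has $u(p)\ge y-t\mathbf 1$. If no $E_i$ occurs, then also $u_i(p)<y_i+A\tau-t$ for every $i$. In that case $\|u(p)-y\|_\infty\le t+A\tau$.

**The output is near the target.** With probability at least $1-\beta/3$, step 2 returns an $r$ with
$$\|u(r)-y\|_\infty\le\|u(p)-y\|_\infty+\frac8\epsilon\ln\frac{3n}\beta .$$
Outside the three failure events, therefore,
$$\operatorname{dist}(r)\le2A\tau+\frac4\gamma\ln\frac{12n^2}\beta+\frac8\epsilon\ln\frac{3n}\beta ,$$
which is the stated bound. ∎

### A.2 Proof of Theorem 7.3

**Lemma A.1.** *For every $K\ge1$ there is a nonempty set of at most $2^{65K}$ states, with vectors $v(q)\in\mathbb R^{4K(K+1)}$, that has the following property. For all states $q,r$, some state $q'$ satisfies*
$$\ell(v(q),v(q'))\le1\quad\text{and}\quad\ell(v(q'),v(r))\ge K^2 .$$

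*Proof.* **An expander.** Give each vertex of $V=[4K]$ twenty independent uniform out-neighbors, and let $\Gamma(T)$ be the out-neighborhood of $T$. The probability that some $K$-set sends no edge to some $K$-set is at most $2^{8K}(3/4)^{20K}<1$. So we can fix a graph in which $|\Gamma(T)|\ge3K$ whenever $|T|\ge K$.

**States.** A *chain* is a sequence $T_0,\dots,T_K$ of nonempty subsets of $V$ with $T_{i+1}\subseteq\Gamma(T_i)$. Its *size* is $H=\sum_{i<K}|T_i|$. A *state* consists of an index $j\in\mathbb Z_{K+1}$ and a chain with $H\le3K$ and $|T_K|=3K-s$, where $0\le s<K$.

The vector of a state is the clock vector with $K+1$ blocks, period $K$ and width $4K$, in which $c_i$ is the indicator of $V\setminus T_i$. Every block has a zero entry, because every $T_i$ is nonempty.

The set $T_0$ is described by $4K$ bits. Given $T_i$, the set $T_{i+1}$ is described by $20|T_i|$ bits. So there are at most $(K+1)2^{64K}\le2^{65K}$ states.

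**Pruning.** Take a chain of size $H$ with $|T_K|=2K$. For $1\le i<K$, assign each vertex of $T_{i+1}$ an in-neighbor in $T_i$ as its parent. This makes layers $1,\dots,K$ a forest.

List $T_K$ in depth-first order and split it into two halves of size $K$. The descendants in $T_K$ of any vertex form an interval of this list. Hence each earlier layer has at most one vertex with descendants in both halves. It follows that one half has at most $(H+K-1)/2$ proper ancestors.

Let $T'_{K-1}$ be that half. For $i<K-1$, let $T'_i\subseteq T_{i+1}$ be its ancestors in layer $i+1$. Let $T'_K$ be any $3K$-subset of $\Gamma(T'_{K-1})$. The result is a chain of size
$$H'\le K+(H+K-1)/2.\tag{4}$$
In particular, $H\le3K$ implies $H'\le3K$.

**States exist.** Start from a chain whose sets all have $3K$ elements, which exists by expansion. Repeatedly delete $K$ vertices of $T_K$ and prune. By (4), $H'-(3K-1)\le(H-(3K-1))/2$, so eventually $H\le3K$.

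**Moves.** Let $q,r$ be states. Consider the newest block of $q$, and choose $a\in V$ such that $v(r)$ is zero at coordinate $a$ of that block. Delete one vertex from the set $T_K$ of $q$: delete $a$ if it is present, and any vertex otherwise.

If $s<K-1$, this deletion is a tick. If $s=K-1$, then $2K$ vertices remain. We then prune and increase $j$, and the whole operation is a turn.

In both cases we reach a state $q'$ whose vector is at least $K^2$ at the chosen coordinate. Lemma 7.2 gives $\ell(v(q),v(q'))\le1$. ∎

*Proof of Theorem 7.3.* For $m<8$, use (2). Otherwise let
$$K=\big\lfloor\min\{\sqrt{m/8},\ (\log_2n)/65\}\big\rfloor ,$$
and take the states of Lemma A.1 as candidates. This uses at most $n$ candidates and at most $m$ objectives.

Let $g$ be the largest integer with $e^{-\epsilon g}/n>\beta$. Since $\beta\le n^{-2}$, we have $g=\Omega(\log(1/\beta)/\epsilon)$. A database consists of $g$ records, each of which is a state. Define
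$$u(x,q)=\frac g2\,v(q)+\#\{\text{records }r\text{ of }x:\ \ell(v(q),v(r))\ge K^2\}\cdot\mathbf 1 .$$

Fix an $\epsilon$-DP mechanism and any database. Some candidate $r$ is output with probability at least $1/n$. On the database $x_r$ consisting of $g$ copies of $r$, it is therefore output with probability greater than $\beta$.

On $x_r$, the candidates in $P=\{q:\ell(v(q),v(r))\ge K^2\}$ receive the bonus $g\mathbf 1$. All others, including $r$, receive nothing. By Lemma A.1, each $q\notin P$ has some $q'\in P$ with $u(q')\ge u(q)+\frac g2\mathbf 1$. So $F(x_r)\subseteq P$, and $\operatorname{reg}(r)\ge gK^2/2$. ∎

### A.3 Proof of Theorem 7.4

For $m<\log_2n$, use (2). Otherwise set
$$b=\lceil2\log_2\log_2n\rceil,\qquad Q=2^b,\qquad N=\Big\lfloor\frac{\log_2n}{4b}\Big\rfloor,$$
$$L=\min\Big\{N,\Big\lfloor\frac m{2bN}\Big\rfloor\Big\},\qquad g=\Big\lfloor\frac{\ln Q}{4\epsilon}\Big\rfloor .$$
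Then $2\le L\le N\le\sqrt Q$ and $g\ge1$. Let $\Sigma=\{0,1\}^b$.

**Candidates.** A *pattern* is a word in $(\Sigma\cup\{*\})^N$. Encode a pattern $\sigma$ as $c(\sigma)\in\{0,1\}^{2bN}$ by writing each symbol followed by its bitwise complement, and each star as $2b$ ones. Adding stars increases $c(\sigma)$. If $w\in\Sigma^N$ and $c(\sigma)\ge c(w)$, then $\sigma$ agrees with $w$ at all its unstarred positions.

A candidate is a tuple $(y,j,\sigma_0,\dots,\sigma_{L-1})$ in which:

- $y\in\Sigma^N$ and $j\in\mathbb Z_L$;
- each of $\sigma_0,\dots,\sigma_{L-2}$ has exactly one unstarred position;
- $\sigma_{L-1}$ is obtained from $y$ by starring $s<N$ positions.

Its vector $v$ is the clock vector with $L$ blocks, period $N$ and $c_i=c(\sigma_i)$. There are $2bNL\le m$ objectives. The number of candidates is at most $Q^N2^NL(NQ)^{L-1}\le Q^{4N}\le n$.

Suppose $y'$ differs from $y$ in one position. We can pass to a candidate with word $y'$ while losing at most 1 in $v$:

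- If that position is starred in $\sigma_{L-1}$, change only the word.
- If it is unstarred and $s<N-1$, star it. This is a tick.
- Otherwise pass to $(y',j+1,\sigma_1,\dots,\sigma_{L-1},y')$. This is a turn.

**Utilities.** Records are pairs $(i,a)\in[N]\times\Sigma$. For a candidate $r$ with word $y$, let
$$u(x,r)=\frac g2\,v(r)+\#\{\text{records }(i,a)\text{ of }x:\ y_i=a\}\cdot\mathbf 1 .$$
For $w\in\Sigma^N$, let $x_w$ contain $g$ copies of each record $(i,w_i)$. On $x_w$, correcting one wrong position of $y$ gains $g$ and loses at most $g/2$ in every objective. So every Pareto optimal candidate has word $w$.

**Small regret yields a correct guess.** For a candidate $r$, take the first unstarred position of each of its $L$ patterns, together with the symbol there. This gives a set $G(r)\subseteq[N]\times\Sigma$ of size at most $L$.

Let $\alpha=g(L-1)N/2$, and suppose that $\ell(p,r)\le\alpha$ for some $p\in F(x_w)$. The count in $u(x_w,p)$ is the largest possible, so $\ell(v(p),v(r))\le(L-1)N$.

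The newest block of $v(p)$ exceeds $(L-1)N$ on the support of $c(w)$. Hence the same block of $v(r)$ is positive on that support. The pattern of $r$ in that block therefore agrees with $w$ at its unstarred positions. It follows that $(i,w_i)\in G(r)$ for some $i$.

**Privacy prevents this.** Let $\mathcal M$ be $\epsilon$-DP and let $w$ be uniform. Let $w^{(i)}$ be $w$ with position $i$ resampled. Then $w^{(i)}$ is uniform and independent of $w_i$, and $x_{w^{(i)}}$ differs from $x_w$ in at most $g$ records. Therefore
$$\begin{aligned}\Pr[(i,w_i)\in G(\mathcal M(x_w))]&\le e^{\epsilon g}\Pr[(i,w_i)\in G(\mathcal M(x_{w^{(i)}}))]\\&=\frac{e^{\epsilon g}}Q\ \mathbb E\,\big|G(\mathcal M(x_w))\cap(\{i\}\times\Sigma)\big| .\end{aligned}$$
Summing over $i$ gives
$$\Pr[\operatorname{reg}\le\alpha]\le e^{\epsilon g}L/Q\le Q^{-1/4}<2/3 .$$
The same bound holds for some fixed $w$. Finally,
$$\alpha=\Omega(bNL/\epsilon)=\Omega\big(\min\{m,\ \log^2n/\log\log n\}/\epsilon\big).\qquad∎$$

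### A.4 Proof of Theorem 7.5

Set
$$K=\lfloor\sqrt{\log_2n}\rfloor,\qquad Q=4K+1,\qquad L=\lfloor m/Q\rfloor,\qquad g=\lfloor\ln Q/(2\epsilon)\rfloor .$$
If $L<8$, then $m\log\log n=O(\log n)$ and (2) suffices. So assume that $L\ge8$.

**Candidates.** A candidate is a pair $(j,S)$ with $j\in\mathbb Z_L$, $S\subseteq\mathbb Z_Q$ and $|S|=2(s+1)$, where $0\le s<K$. Its *label* is $\sum_{a\in S}a\in\mathbb Z_Q$. Its vector $v$ is the clock vector with $L$ blocks, period $K$ and width $Q$, in which $c_{L-1}$ is the indicator of $S$ and every other $c_i$ equals $\mathbf 1$.

There are $LQ\le m$ objectives. The number of candidates is at most $L2^Q\le n^{0.99}2^{O(\sqrt{\log n})}\le n$.

**Every label is one move away.** Since $Q$ is odd, each residue is the sum of each of $2K$ disjoint two-element subsets of $\mathbb Z_Q$. If $s<K-1$, then $|S|<2K$, so one of these pairs avoids $S$. Adding a suitable pair to $S$ is thus a tick to any desired label. If $s=K-1$, make a turn to $(j+1,S')$, where $S'$ is a pair with the desired sum.

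**Distinct candidates are far apart.** Consider distinct candidates $(j,S)$ and $(j',S')$. If $j=j'$, their newest blocks differ by more than $(L-1)K$ at any element of $S\triangle S'$.

Otherwise, order them so that $j'=j+\rho$ with $1\le\rho\le L/2$. In block $j+L-1$, the first vector has a zero, because $|S|<Q$. All entries of the second vector in that block exceed $(L-\rho-1)K$.

In both cases the vectors are at $\ell_\infty$ distance more than $(L/2-1)K\ge3LK/8$.

**Utilities.** A database has $g$ records in $\mathbb Z_Q$, and
$$u(x,r)=\frac g2\,v(r)+\#\{\text{records of }x\text{ equal to the label of }r\}\cdot\mathbf 1 .$$
Let $x_w$ consist of $g$ copies of $w$. On $x_w$, moving from any other label to label $w$ gains $g$ and loses at most $g/2$ in every objective. So all Pareto optimal candidates have label $w$. A candidate with another label has distance greater than
$$\frac g2\cdot\frac{3LK}8-g\ \ge\ \frac{gLK}{16}\ =\ \Omega\Big(\frac{m\log\log n}{\epsilon}\Big).$$

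For an $\epsilon$-DP mechanism $\mathcal M$, comparing each $x_w$ with $x_0$ gives
$$\sum_{w\in\mathbb Z_Q}\Pr[\mathcal M(x_w)\text{ has label }w]\le e^{\epsilon g}\le\sqrt Q .$$
So for some $w$, the output on $x_w$ has label $w$ with probability at most $Q^{-1/2}<2/3$. ∎
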